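# Circumnavigation of slowly deforming irregular shapes from boundary distances, with asymptotically optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $n$ agents of speed at most $v$ can travel evenly spaced around an unknown deforming curve when as few as one of them has a sensor. Sensing agents start outside the curve and take noisy samples of their unsigned distance to it. The curve need not be convex or close to a circle. We assume known bounds: its length is at most $L$, its speed is at most $\varepsilon$, and a disc of radius $R$ rolls freely on both of its sides. For small $\varepsilon L/(vR)$ and small noise, we give a protocol that needs no persistent excitation hypothesis, no distance to a centre and no initial estimate. Let $g$ be the largest number of consecutive agents without a sensor. With exact readings, and to first order in $\varepsilon/v$, the worst-case ultimate tracking error is $\frac gn\frac{\varepsilon L}{v}$ and the Hausdorff error of the estimated curve is $\frac{g+1}n\frac{\varepsilon L}{v}$. For $L>2\pi R$, both constants are optimal among deterministic protocols whose tracking and spacing errors are of order $\varepsilon/v$.

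## I. INTRODUCTION

Oil spills and algal blooms drift and change shape while they are being observed. A team of vehicles spread along the boundary can sample several fronts at once, but often only a few of the vehicles can detect the boundary. We ask how accurately the whole team can then follow it.

Shames et al. [2] treated distance-based circumnavigation of a slowly drifting point. Fonseca, Wei, Johansson and Johansen [1] extended this to a circle with centre $c$ and radius $r$, where $\|\dot c\|\le\varepsilon_1$ and $|\dot r|\le\varepsilon_2$. One agent measures its distances to both the centre and the boundary. Their Theorem 1 gives even spacing and ultimate errors $K_1\varepsilon_1$, $K_2\varepsilon_2$ and $K_3\varepsilon_2$ for the centre, the radius and the distance to the estimated circle, with unspecified constants.

That theorem assumes that the sensing agent's velocity and the derivative of its distance to the centre are persistently exciting. The second assumption is restrictive. By Barbalat's lemma, it fails whenever the agent settles on a resting circle with bounded, uniformly continuous velocity. Two problems are left open in [1]: shapes that are not approximately circular, and sensing of the boundary distance alone. The sequel [3] uses boundary distances, but it keeps the circle and gives every agent a signed distance sensor.

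General boundaries have been studied under other sensing models. In [4], [5] every agent senses the boundary. In [6] a single robot reconstructs a moving boundary, with convergence as its speed and sampling rate grow. Matveev et al. [7] steer one nonholonomic robot along a moving level set, using the field value and its rate of change. They allow much faster targets than we do, but require bounded front acceleration. We know of no earlier result that identifies the best attainable error for a team with sensorless agents.

We solve both open problems of [1] together, for targets that are slow relative to the agents and satisfy known bounds $R,L,\varepsilon$.

- Theorem 1 gives a speed-limited protocol for any nonempty set of sensing agents, without an excitation hypothesis.
- Theorem 2 gives matching lower bounds for deterministic protocols when $L>2\pi R$. With one sensor, exact readings and spacing error of order $\varepsilon/v$, the optimal tracking error is $(1-\frac1n)\varepsilon L/v+O((\varepsilon/v)^2)$.
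- Theorem 3 returns to the circles and measurements of [1]. It obtains all four conclusions of [1, Theorem 1] without the excitation hypothesis, with $K_2=K_3=0$ and exact spacing in finite time.

Several ingredients are borrowed. The approach phase is a compass search [8]. Steering to one side or the other according to a threshold is common in boundary tracking [9], and [7] also steers by the observed change of the reading. The time since the last visit is the usual performance measure in patrolling [10], [11]. The lower bounds use the standard device of two indistinguishable targets.

Section II collects geometric facts and Section III poses the problem. Section IV contains the protocol, the theorems and their proofs. Section V gives an example and Section VI concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e(\varphi)=(\cos\varphi,\sin\varphi)$ and $x_+=\max\{x,0\}$. The distance from $x$ to the nearest integer is $\langle x\rangle$. The projection onto $[-\gamma,\gamma]$ is $\operatorname{sat}_\gamma$, and $d_H$ is the Hausdorff distance. Constants in $O(\cdot)$ are absolute unless stated otherwise.

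## II. PRELIMINARIES

**Definition 1.** A $C^{1,1}$ Jordan curve $\Gamma$ is *$R$-regular* if at each of its points there are two tangent open discs of radius $R$, one inside $\Gamma$ and one outside.

Let $\ell$ be the length of such a curve and $d$ the signed distance to it, positive outside. We use standard facts about sets of positive reach [12]. The curvature is at most $1/R$ in modulus almost everywhere, and $\ell\ge2\pi R$. Each $x$ with $|d(x)|<R$ has a unique nearest point on $\Gamma$, called its *foot*, which is locally Lipschitz in $x$. Also, $\nabla d(x)=N(x)$ is the outer normal at the foot.

Let $s(x)\in\mathbb R/\ell\mathbb Z$ be the counterclockwise arclength coordinate of the foot, and $T(x)=\mathbf e(\theta(x))$ the counterclockwise tangent there. The *phase* from $x$ to $y$ is
$$\Phi(x,y)=\frac{s(y)-s(x)}{\ell}\in\mathbb R/\mathbb Z .$$

Take $R=1$. Differentiating $x=\text{foot}+dN$ along a Lipschitz path gives, almost everywhere,
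$$(1+kd)\,\dot s=T\cdot\dot x,\qquad \dot\theta=k\dot s,\qquad |k|\le1. \tag{1}$$
Hence, if $|d(x)|\le\frac14$ and $\|z\|\le\frac14$, then $s$ and $\theta$ change by at most $2\|z\|$ from $x$ to $x+z$, and
$$|d(x+z)-d(x)-N(x)\cdot z|\le\|z\|^2. \tag{2}$$

**Lemma 1.** *Let $\Gamma,\Gamma'$ be $1$-regular, with $\sup|d-d'|\le\delta\le\frac1{16}$.*

*(a) If $|d(x)|\le\frac18$, then $\|T(x)-T'(x)\|\le4\sqrt\delta$.*

*(b) $\ell'=(1+O(\delta))\ell$. If $|d(x)|,|d(y)|\le\delta'\le\frac18$, then $\langle\Phi'(x,y)-\Phi(x,y)\rangle=O(\delta+\delta')$.*

*Proof.* Apply (2) to both curves, with $z$ of length $\sqrt\delta$ parallel to $N-N'$. This gives $\sqrt\delta\,\|N-N'\|\le4\delta$, which is (a).

It follows that $T\cdot T'=N\cdot N'\ge1-8\delta\ge\frac12$. Traverse $\Gamma'$ counterclockwise at unit speed. By (1), $\dot s$ is bounded below by a positive constant and equals $1+O(\delta)$. So the foot map $\Gamma'\to\Gamma$ is a covering. It is injective, because $d'$ increases strictly along each normal segment of $\Gamma$ within $\{|d|\le\delta\}$. It therefore preserves the lengths of all arcs up to a factor $1+O(\delta)$, which proves (b) for points of $\Gamma'$. Replacing $x,y$ by their feet on $\Gamma'$ leaves $s'$ unchanged and changes $s$ by at most $2(\delta+\delta')$. ∎

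## III. PROBLEM STATEMENT

A target is a family of curves $\Gamma(t)$, $t\ge0$. The associated quantities are written $\ell(t)$, $d_t$, $s_t$, $T_t$, $\theta_t$ and $\Phi_t$. The target is *admissible* if each $\Gamma(t)$ is $R$-regular, $\ell(t)\le L$, and
$$|d_t(x)-d_\tau(x)|\le\varepsilon|t-\tau|\qquad\text{for all }x,t,\tau, \tag{3}$$
where $\varepsilon>0$. No bound on acceleration is imposed. A circle as in [1] with $R\le r(t)\le L/2\pi$ is admissible with $\varepsilon=\varepsilon_1+\varepsilon_2$.

There are $n\ge2$ agents, indexed modulo $n$, with
$$\dot p_i=u_i,\qquad\|u_i\|\le v. \tag{4}$$
The agents in a set $S\ni1$ are *sensors*, and the others are *blind*. At instants of its choice, sensor $j$ obtains a reading that differs from $|d_t(p_j(t))|$ by at most $\Delta$. The agents know their positions in a common frame, can broadcast, and know $R,L,\varepsilon,\Delta$. Put
$$g_i=\min\{k\ge0:i+k\in S\},\qquad g=\max_i g_i .$$
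Thus $g$ is the length of the longest run of blind agents, and $g=n-1$ for a single sensor. The dimensionless parameters are
$$\nu=\frac\varepsilon v,\qquad b=\max\Big\{\nu,\sqrt{\Delta/R}\Big\},\qquad\kappa=\frac{bL}{R}. \tag{5}$$
We assume throughout that the sensors start outside the target, with $d_0(p_j(0))\ge2bR$. Blind agents may start anywhere.

**Definition 2 (Circumnavigation errors).** Agent $i$ *moves counterclockwise* if $T_t(p_i)\cdot\dot p_i>0$ almost everywhere. Given an estimate $\hat\Gamma(t)$, the tracking, estimation and spacing errors are
$$E_{\rm tr}=\max_i|d_t(p_i)|,\quad E_{\rm es}=d_H(\hat\Gamma(t),\Gamma(t)),\quad E_{\rm sp}=\max_{i,j}\Big\langle\Phi_t(p_i,p_j)-\frac{j-i}n\Big\rangle. \tag{6}$$
We set $E_{\rm sp}=\frac12$ if $E_{\rm tr}\ge R$. A bar, as in $\bar E_{\rm tr}$, denotes the supremum of $\limsup_{t\to\infty}$ over admissible targets and readings.

**Problem 1.** Find inputs $u_i$ and an estimate $\hat\Gamma$ such that the agents eventually move counterclockwise, $\bar E_{\rm sp}$ is small, and $\bar E_{\rm tr}$ and $\bar E_{\rm es}$ are as small as possible.

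## IV. MAIN RESULTS

In the protocol and in all proofs, length is measured in units of $R$ and time in units of $R/v$. Thus $R=v=1$, $\varepsilon=\nu\le b$, $\Delta\le b^2$ and $\kappa=bL\ge2\pi b$. The theorems are stated in the original units.

Let $\gamma=A\kappa$, where $A$ is an absolute constant fixed in the proof, and let $v_0=1-2\gamma$. We take $\kappa$ small enough that $b\le\frac1{100}$ and $\gamma\le\frac16$.

### A. The protocol and its errors

**Approach.** A sensor at $x$ visits the four points $x+b\,\mathbf e(k\pi/2)$ at full speed. It takes a reading at each and returns to $x$ each time. It then moves to the point with the smallest reading, which becomes the new $x$. Such rounds are performed as long as the reading at $x$ exceeds $4b$.

Next it visits $x+b\,\mathbf e(0)$ and $x+b\,\mathbf e(\pi/2)$ in the same way, and takes a last reading at $x$. The two difference quotients form a vector $G$. It sets $q_0=x$ and $\hat\theta_0=\arg G+\pi/2$.

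**Boundary following.** The sensor now moves in straight steps of length $h=b$. With $y_k$ the reading at $q_k$, it uses
$$
\begin{aligned}
a_k&=\begin{cases}20b,&y_k<40bh,\\-20b,&y_k\ge40bh,\end{cases}\\
q_{k+1}&=q_k+h\,\mathbf e(\hat\theta_k-a_k),\\
\hat\theta_{k+1}&=\hat\theta_k-a_k+(y_{k+1}-y_k)/h .
\end{aligned}\tag{7}
$$
Every step measures the tangent direction afresh, so errors in $\hat\theta_k$ do not accumulate. This takes the place of an excitation hypothesis.

**Lemma 2.** *The approach ends in finite time. Suppose that (7) is then run at speeds in $[\frac12,1]$, with step lengths $h>0$ that may vary subject to $\Delta/b\le h\le b$. Write $d=d_t(p_j(t))$, and let $d_k$ be its value at $q_k$. Then $d>0$ at all times, and under (7):*

*(a) the heading is within $42b$ of $\theta_t(p_j(t))$;*

*(b) after length $\lambda$ of a step with $a_k<0$, we have $d\le d_k-2b\lambda$;*

*(c) throughout a step with $a_k>0$, we have $d\le78bh$.*

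*Proof.* A round starts at a distance $D>4b-b^2$ and lasts $9b$. During it, $d\ge D-b-9b^2\ge2b$. One of the four directions is within $\pi/4$ of the direction to a nearest boundary point. At the starting time, the corresponding probe point has distance at most
$$\sqrt{D^2-\sqrt2Db+b^2}\le D-b/2 .$$
Each reading is within $10b^2$ of the distance at the starting time, and the drift over the round is at most $9b^2$. So the round ends at distance at most $D-b/2+29b^2\le D-b/5$. The rounds therefore stop, and then $2b\le d\le5b$.

The last two probes take time $4b$ and stay outside. By (2) and (3), each component of $G$ is within $(b^2+3b^2+2b^2)/b=6b$ of that of the normal at the final time. Let $\theta_k$ be the true tangent angle at $q_k$ at the start of step $k$. We have shown, for $k=0$,
$$0<d_k\le6b,\qquad|\hat\theta_k-\theta_k|\le14b .$$

Assume this for some $k$, and put $\alpha=\theta_k-\hat\theta_k+a_k$. Then $\alpha$ has the sign of $a_k$, and $6b\le|\alpha|\le34b$. The heading is $\theta_k-\alpha$, so its normal component is $\sin\alpha$. Travelling a length $\lambda\le h$ takes time at most $2\lambda$. Hence
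$$|d-d_k-\lambda\sin\alpha|\le\lambda^2+2\nu\lambda\le3b\lambda. \tag{8}$$
Thus $d-d_k$ has the sign of $a_k$ and modulus in $[2b\lambda,37b\lambda]$. If $a_k<0$, then $d_k\ge39bh$, so $d$ stays positive. If $a_k>0$, then $d_k<41bh$, so $d\le78bh\le6b$. This proves (b), (c) and $0<d_{k+1}\le6b$.

During the step the true tangent angle changes by at most $2b$ through the agent's motion. It changes by at most $6b$ through the target's motion, by Lemma 1(a) with $\delta=2b^2$. This proves (a). Finally, (8) gives
$$|\hat\theta_{k+1}-\theta_k|=\Big|\frac{y_{k+1}-y_k}h-\alpha\Big|\le3b+2b+\frac{(34b)^3}6\le6b .$$
Hence $|\hat\theta_{k+1}-\theta_{k+1}|\le14b$, which closes the induction. ∎

With $h=b$, each sensor eventually makes a step with $a_k>0$. From then on,
$$0<d_t(p_j(t))\le78b^2\le\kappa/8. \tag{9}$$

**Spacing.** The sensors run (7) at speed $v_0$ until a time $t_0$, which is $4L$ after each of them has begun such a step. Blind agents rest until $t_0$. Let $P_j(\lambda,t)$ be the point on the path of sensor $j$ at path length $\lambda$ behind $p_j(t)$.

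From $t_0$ on, time is divided into periods. At the start $t_m$ of period $m$, the agents compute
$$
\begin{aligned}
\ell_m&=\min\{\lambda\ge1:\|P_1(\lambda,t_m)-p_1(t_m)\|\le5\kappa\},\\
\lambda_{j,m}&=\min\{\lambda\ge0:\|P_1(\lambda,t_m)-p_j(t_m)\|\le5\kappa\},\qquad j\in S,
\end{aligned}\tag{10}
$$
and set $t_{m+1}=t_m+\ell_m$. Let $\hat x_{j,m}\in(-\frac12,\frac12]$ equal $-\lambda_{j,m}/\ell_m-(j-1)/n$ modulo $1$. In particular, $\hat x_{1,m}=0$. During the period, sensor $j$ runs (7) at speed
$$v_0-\operatorname{sat}_\gamma(\hat x_{j,m})\in[1-3\gamma,\,1-\gamma]. \tag{11}$$

The length estimate $\hat\ell(t)$ moves linearly from $\ell_{m-1}$ to $\ell_m$ over period $m$, with $\ell_{-1}=\ell_0$. Blind agent $i$ is assigned a point on the path of the next sensor ahead of it:
$$p_i^*(t)=P_{i+g_i}\big(g_i\hat\ell(t)/n,\;t\big). \tag{12}$$
It applies
$$u_i=\dot p_i^*+\frac\gamma2\,\frac{p_i^*-p_i}{\|p_i^*-p_i\|} \tag{13}$$
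until $p_i=p_i^*$, and $u_i=\dot p_i^*$ afterwards. The boundary estimate is
$$\hat\Gamma(t)=\Big\{P_j(\lambda,t):\ j\in S,\ \ 0\le\lambda\le\Big(\frac{g+1}n+\gamma\Big)\hat\ell(t)\Big\}. \tag{14}$$

**Theorem 1.** *There are absolute constants $A,C,\kappa_0>0$ with the following property. Let the target be admissible, let $\kappa\le\kappa_0$, and let the sensors start outside at distance at least $2bR$. Then the protocol is well defined and respects the speed limit, and no sensor ever touches the boundary. After a finite time, all agents move counterclockwise and*
$$|d_t(p_i(t))|\le(1+C\kappa)\,\frac{g_i}{n}\,\frac{\varepsilon\ell(t)}{v}+78b^2R, \tag{15}$$
$$E_{\rm es}(t)\le\Big(\frac{g+1}n+C\kappa\Big)\frac{\varepsilon\ell(t)}v+78b^2R, \tag{16}$$
$$E_{\rm sp}(t)\le C\kappa. \tag{17}$$

*Proof.* There are five parts. We first compare the sensor paths with a frozen copy of the target, and then analyse the estimates (10). The remaining parts treat the spacing of the sensors, the blind agents and $\hat\Gamma$. The constants in $O(\cdot)$ do not depend on $A$. We choose $A$ large, then $\kappa_0$ small, then $C$.

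**1) Frozen coordinates.** Let $t\ge t_0$, $|\tau-t|\le4L$ and $j\in S$. By (3) and (9),
$$|d_t(p_j(\tau))|\le4\kappa+\kappa/8 .$$
By Lemmas 1(a) and 2(a), the heading at time $\tau$ makes an angle $O(\sqrt\kappa)$ with $T_t(p_j(\tau))$. The cosine of this angle is $1-O(\kappa)$. So (1) and Lemma 1(b) give
$$\frac{d}{d\tau}s_t(p_j(\tau))=(1+O(\kappa))\|\dot p_j(\tau)\|,\qquad\ell(\tau)=(1+O(\kappa))\ell(t). \tag{18}$$
For $\lambda\le2L$, the point $P_j(\lambda,t)$ was visited at most $\lambda/(1-3\gamma)\le4L$ time units ago. Its foot on $\Gamma(t)$ therefore lies an arclength $(1+O(\kappa))\lambda$ behind that of $p_j(t)$, and
$$|d_t(P_j(\lambda,t))|\le78b^2+\frac{\nu\lambda}{1-3\gamma}. \tag{19}$$

**2) Length and phase estimates.** Take $t=t_m$. As $\lambda$ grows from $0$ to some $\lambda^*=(1+O(\kappa))\ell(t)$, the foot of $P_1(\lambda,t)$ goes exactly once around $\Gamma(t)$. When it coincides with the foot of $p_j(t)$, the two points are at most $4\kappa+\kappa/4$ apart. So the minima in (10) exist and are at most $\lambda^*$.

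Conversely, points at distance at most $5\kappa$ have feet within arclength $10\kappa$. At $\lambda=\ell_m\ge1$ the foot has receded by at least $\frac12>10\kappa$, and hence by at least $\ell(t)-10\kappa$. With $x_j(t)=\Phi_t(p_1,p_j)-(j-1)/n$, we obtain
$$\ell_m=(1+O(\kappa))\ell(t_m),\qquad\langle\hat x_{j,m}-x_j(t_m)\rangle=O(\kappa). \tag{20}$$
This argument uses only the past, so by induction the protocol is defined in every period. Each period lasts between $\pi$ and $2L$. By (18) and (20), $\hat\ell(t)=(1+O(\kappa))\ell(t)$ and $d\hat\ell/dt=O(\kappa)$.

**3) Spacing of the sensors.** Let $t\in[t_m,t_{m+1}]$. Integrate (18) for sensors $1$ and $j$ in the coordinate $s_{t_m}$, and pass from $\Phi_{t_m}$ to $\Phi_t$ by Lemma 1(b). With (11) and (20), this gives
$$x_j(t)=\hat x_{j,m}-\frac{t-t_m}{\ell_m}\operatorname{sat}_\gamma(\hat x_{j,m})+O(\kappa)\pmod1 .$$
Hence, for an absolute constant $C_1$,
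$$|\hat x_{j,m+1}|\le(|\hat x_{j,m}|-\gamma)_++C_1\kappa .$$
Take $A\ge2C_1$. While $|\hat x_{j,m}|>\gamma$, it drops by at least $\gamma/2$ per period. Once it is at most $\gamma$, all later values are at most $C_1\kappa$. So $\langle x_j(t)\rangle=O(\kappa)$ for all $j\in S$ after finitely many periods.

**4) Blind agents.** Let $j=i+g_i$. The point $p_i^*$ advances along the path of sensor $j$ at speed
$$\|\dot p_j\|-\frac{g_i}n\frac{d\hat\ell}{dt}=\|\dot p_j\|+O(\kappa).$$
For large $A$ this lies in $[\frac14,1-\frac\gamma2]$. So (13) respects the speed limit. It reduces $\|p_i-p_i^*\|$ at rate $\gamma/2$, and $p_i=p_i^*$ after a finite time.

By Part 1, all agents then move counterclockwise, and $\Phi_t(p_i,p_j)=g_i/n+O(\kappa)$. Together with Part 3, this proves (17). Inequality (19) with $\lambda=g_i\hat\ell/n$ proves (15).

**5) The boundary estimate.** The feet of the piece of (14) contributed by sensor $j$ cover an arc behind $p_j$. Its length, as a fraction of $\ell(t)$ and counted with multiplicity, is at least $(g+1)/n+\gamma-O(\kappa)$. By Part 3, the preceding sensor is at most a fraction $(g+1)/n+O(\kappa)$ behind. (If $S=\{1\}$, it is the same sensor, one lap back.)

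For large $A$ these arcs cover $\Gamma(t)$. Every point of $\Gamma(t)$ is thus the foot of a point of $\hat\Gamma(t)$. So (19) bounds the Hausdorff distance in both directions, and (16) follows. ∎

**Remark 1.** The proof uses only $A\kappa\le\gamma\le\frac16$. For small $\kappa$ one may therefore take $\gamma=\sqrt\kappa$ without knowing $A$. The terms $C\kappa$ in (15) and (16) then become $C\sqrt\kappa$.

**Remark 2.** Suppose a rough boundary stays within Hausdorff distance $\Delta$ of an admissible target. Exact distances to it are valid readings for that target. So the tracking and estimation bounds hold for the rough boundary, with $\Delta$ added.

### B. Optimality

A protocol is *deterministic and causal* if it has the following property. Suppose a second target would have produced the same readings, up to time $t$, along the run for a first target. Then the positions and estimates in the two runs agree up to time $t$.

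**Theorem 2.** *Let $L>2\pi R$ and $\Delta=0$. There are $\eta_0,C'>0$, depending only on $n$ and $L/R$, with the following property. Consider any deterministic causal protocol obeying (4), even one whose sensors read the signed distance continuously. If*
$$\eta:=\nu+\bar E_{\rm sp}+\bar E_{\rm tr}/R\le\eta_0,$$
*then*
$$\bar E_{\rm tr}\ge\Big(\frac gn-C'\eta\Big)\frac{\varepsilon L}v,\qquad
\bar E_{\rm es}\ge\Big(\frac{g+1}n-C'\eta-C'\sqrt\nu\Big)\frac{\varepsilon L}v,\qquad
\bar E_{\rm sp}\ge\frac\nu{C'}. \tag{21}$$

*Proof.* Parts 1 and 2 set up perturbations of a circle that no sensor can detect. Parts 3 to 5 force each error at one late instant, and Part 6 repeats the construction. Here constants may depend on $n$ and $L$, and $\eta_0$ is small.

**1) Perturbed circles.** Put
$$r=\frac L{2\pi}-\nu L,\qquad\mu=\min\Big\{\frac1{10},\ \frac12\Big(\frac L{2\pi}-1\Big)\Big\}.$$
Place a circle of radius $r$ so that the initial condition holds, and take its centre as the origin. Let $\psi$ be a $2\pi$-periodic $C^{1,1}$ function with $0\le\psi\le\nu L$ and $|\psi''|\le\mu$. Then $f=r\pm\psi$ satisfies $f+f''\ge1$.

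We use standard properties of support functions [13]. The function $f$ is the support function of the sum of a compact convex set and the unit disc. Its boundary $\Gamma^\pm$ is therefore $1$-regular. It has arclength element $(f+f'')\,d\varphi$, length $\int f\le L$, and signed distance
$$d^\pm(x)=\max_\varphi\big(x\cdot\mathbf e(\varphi)-f(\varphi)\big).$$
A time-dependent $\psi$ with $|\partial_t\psi|\le\nu$ thus gives two admissible targets.

Suppose $\psi'(\chi)=0$ and $\varrho\ge\frac12$. For $|\varphi-\chi|\le\pi$,
$$|\psi(\varphi)-\psi(\chi)|\le\tfrac\mu2(\varphi-\chi)^2\le\varrho\,(1-\cos(\varphi-\chi)).$$
So for $x=\varrho\,\mathbf e(\chi)$ the maximum is attained at $\varphi=\chi$, and
$$d^\pm(\varrho\,\mathbf e(\chi))=\varrho-r\mp\psi(\chi). \tag{22}$$
If $x$ is near the curve, its foot is the point with normal $\mathbf e(\chi)$. Since $\psi\ge0$, every zero of $\psi$ is critical. A sensor whose polar angle is a zero of $\psi$ therefore cannot distinguish $\Gamma^\pm$ from the circle.

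We use translates of the bump
$$\psi(\varphi)=H\big(1-\varphi^2/w^2\big)_+^2, \tag{23}$$
for which $|\psi''|\le8H/w^2$ and $\int\psi=16Hw/15$. Call the bump *narrow* if $w=\sqrt{8H/\mu}$. For narrow bumps, $\partial\psi/\partial H=1-\varphi^4/w^4\in[0,1]$ on the support. Thus $H$ may vary at rate $\nu$, both for narrow bumps and for fixed $w$. A narrow bump with $H\le\nu L$ has $w\le w_0:=\sqrt{8\nu L/\mu}$.

**2) An unobserved interval.** Take any admissible target that eventually equals the resting circle. Choose $t_*$ so large that, on $[t_*-L,t_*]$, the target is that circle and $E_{\rm tr},E_{\rm sp}\le\eta$. On this interval all angular speeds are at most $\omega=1/(r-\eta)$.

Let $\beta=2\pi/n$, and let sensor $j$ be followed in index by $g$ blind agents. Let $\xi(\tau)$ be its continuously lifted polar angle at time $t_*-\tau$, with axes chosen so that $\xi(0)=0$. The angle of agent $j+i$ is within $2\pi\eta$ of $\xi(\tau)+i\beta$. So at time $t_*-\tau$ no sensor has its angle in
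$$I(\tau)=\big(\xi(\tau)+2\pi\eta,\ \ \xi(\tau)+(g+1)\beta-2\pi\eta\big).$$
If we grow a bump that vanishes outside $I(\tau)$, the runs for $\Gamma^+$ and $\Gamma^-$ agree with the original run up to $t_*$.

**3) Tracking.** We may assume $g\ge1$. Put $\tau_1=g\beta/\omega\le L$. We claim that some $i\in\{1,\dots,g\}$ satisfies, for all $\tau\in[0,\tau_1]$,
$$\min\{i\beta-\xi(\tau),\ \xi(\tau)+(g+1-i)\beta\}\ge\min\{\beta/3,\ \omega(\tau_1-\tau)\}. \tag{24}$$
Let $[-\xi_-,\xi_+]$ be the range of $\xi$ on $[0,\tau_1]$, and recall that $|\xi(\tau)|\le\omega\tau$.

- If $\xi_+\le2\beta/3$, take $i=1$.
- If $\xi_-\le2\beta/3$, take $i=g$.
- Otherwise, note that a path from $0$ with this range has length at least $\xi_-+\xi_++\min\{\xi_-,\xi_+\}$. Hence $\xi_-+\xi_+\le g\beta-2\beta/3$. The interval $[\xi_++\beta/3,\ (g+1)\beta-\xi_--\beta/3]$ then has length at least $\beta$, so it contains a suitable $i\beta$.

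Centre a narrow bump at the angle of agent $j+i$ at time $t_*$. Give it height
$$H(\tau)=\nu(\tau_1-\tau_0-\tau)_+,\qquad\text{where }\ \omega\tau_0=4\pi\eta+\frac{2\nu}{\mu\omega}.$$
Whenever $H>0$, the inequality of arithmetic and geometric means gives
$$w=\sqrt{8H/\mu}\le\omega(\tau_1-\tau_0-\tau)+\frac{2\nu}{\mu\omega}=\omega(\tau_1-\tau)-4\pi\eta .$$
Also $w\le w_0\le\beta/3-4\pi\eta$. By (24), the bump vanishes outside $I(\tau)$.

By (22), the signed distances from $p_{j+i}(t_*)$ to $\Gamma^+$ and $\Gamma^-$ differ by $2H(0)$. For one of the two targets,
$$E_{\rm tr}(t_*)\ge H(0)\ge(g/n-O(\eta))\,\nu L .$$

**4) Estimation.** Now put $\tau_1=((g+1)\beta-4\pi\eta-2w_0)/\omega\le L$. The intervals $I(\tau)$, $0\le\tau\le\tau_1$, share an interval of length $2w_0$. Centre a narrow bump of height $\nu(\tau_1-\tau)_+$ in it.

At time $t_*$ the two support functions differ by $2\nu\tau_1$ at the centre of the bump, so $d_H(\Gamma^+,\Gamma^-)\ge2\nu\tau_1$. The estimate is the same for both targets. For one of them,
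$$E_{\rm es}(t_*)\ge\nu\tau_1=\Big(\frac{g+1}n-O(\eta+\sqrt\nu)\Big)\nu L .$$

**5) Spacing.** Put $\tau_1=\beta/(8\omega)$. For $\tau\le\tau_1$, no agent has its angle in $(\beta/4,3\beta/4)$. Use (23) centred at $\beta/2$, with $w=\beta/4$ and height $\nu(\tau_1-\tau)_+$. For small $\nu$ this satisfies $|\psi''|\le\mu$.

At time $t_*$, let $J=\int\psi=4\nu\tau_1\beta/15$. Let $\Lambda\le3\pi r/2$ be the length of the arc of the circle from the foot of agent $j$ to that of agent $j+1$. On $\Gamma^\pm$ the phase between these agents is $(\Lambda\pm J)/(2\pi r\pm J)$. The two values differ by
$$\frac{2J(2\pi r-\Lambda)}{(2\pi r)^2-J^2}\in\Big[\frac J{4\pi r},\ \frac12\Big].$$
So $E_{\rm sp}(t_*)\ge J/(8\pi r)$ for one of the targets.

**6) Repetition.** Fix one of the three errors and start from the resting circle. Choose the sign for which that error is large at $t_*$, and shrink the bump to zero afterwards by reversing its growth. The new target is admissible and eventually equals the circle. So Part 2 applies again, on a later interval.

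Repeat this with $t_*\to\infty$. The targets stabilise on every bounded time interval, and their limit is admissible. By causality, the limit target has the stated error at every chosen instant. This proves (21). ∎

**Corollary 1.** *Fix $n$, $S$ and $L>2\pi R$, and let $\Delta=0$. Fix $M\ge CL/R$, with $C$ from Theorem 1. As $\nu\to0$, the infimum over deterministic causal protocols with $\bar E_{\rm sp}\le M\nu$ is*
$$\inf\bar E_{\rm tr}=\frac gn\,\frac{\varepsilon L}v+O(\nu^2R).$$
*Over those that also satisfy $\bar E_{\rm tr}\le2\nu L$,*
$$\inf\bar E_{\rm es}=\frac{g+1}n\,\frac{\varepsilon L}v+O(\nu^{3/2}R).$$
*The implied constants depend on $n$, $L/R$ and $M$. The protocol of Theorem 1 attains both expansions.*

*Proof.* Here $b=\nu$, so Theorem 1 gives the upper bounds. A protocol with $\bar E_{\rm tr}>2\nu L$ satisfies the first lower bound trivially. Every other protocol in the class has $\eta=O(\nu)$, and Theorem 2 applies. ∎

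### C. Circular targets

As in [1], let $\beta_i$ be the counterclockwise angle from $p_i-\hat c$ to $p_{i+1}-\hat c$, where $\hat c$ is the estimated centre.

**Theorem 3.** *The absolute constants $A,C,\kappa_0$ can be chosen so that the following also holds. Let the target be a circle with $R\le r(t)\le L/2\pi$, $\|\dot c\|\le\varepsilon_1$ and $|\dot r|\le\varepsilon_2$, and put $\varepsilon=\varepsilon_1+\varepsilon_2$. Let $S=\{1\}$, $\Delta=0$ and $\kappa\le\kappa_0$, and let agent 1 start outside at distance at least $2bR$. In each case below there is a protocol obeying (4) such that, after a finite time, the agents rotate counterclockwise about $\hat c$ with*
$$\|p_i-\hat c\|=\hat r,\qquad\beta_i=2\pi/n .$$

*(a) If only the boundary distance is read, then eventually $\|\hat c-c\|+|\hat r-r|\le Cr(\varepsilon_1+\varepsilon_2)/v$.*

*(b) If agent 1 also reads $\|p_1-c\|$, then $\limsup_{t\to\infty}\|\hat c-c\|\le CL\varepsilon_1/v$ and $\hat r-r\to0$.*

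*Proof.* We describe in turn the motion of the sensor, a first estimate of the centre, and the formation.

**1)** Agent 1 moves as before. In case (b), it halves $h$ at the first step of each period. By Lemma 2(b), it makes a step with $a_k>0$ within a further path length $40b$, and hence in the same period. So (9) persists and $d_t(p_1)\to0$. Parts 1 and 2 of the proof of Theorem 1 remain valid.

**2)** At time $t_m$, choose sample points $z_0,z_1,z_2$, where $z_i$ lies at most a path length $b$ behind $P_1(i\ell_m/3,t_m)$. By (18)–(20), they are within $O(\kappa r)$ of the vertices of an equilateral triangle inscribed in $\Gamma(t_m)$. Define $c_m$ by
$$2(z_i-z_0)\cdot c_m=\|z_i\|^2-\|z_0\|^2-D_i^2+D_0^2,\qquad i=1,2. \tag{25}$$
The matrix of this system has an inverse of norm $O(1/r)$. In case (b), $D_i$ is the centre distance read at $z_i$. In case (a), the $D$ terms are dropped, which amounts to taking every $D_i=r(t_m)$.

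The true centre $c(t_m)$ solves (25) with $\|z_i-c(t_m)\|$ in place of $D_i$. The samples are $O(r)$ time units old. So these numbers differ by $O(\nu_*r)$, where $\nu_*=\nu$ in (a) and $\nu_*=\varepsilon_1$ in (b). Hence $c_m=c(t_m)+O(\nu_*r)$.

Let $\bar c$ move linearly from $c_{m-1}$ to $c_m$ over period $m$, with $c_{-1}=c_0$. Then
$$\bar c-c=O(\nu_*r),\qquad\dot{\bar c}=O(\nu_*).$$

**3)** In case (a), take $\hat c=\bar c$ and $\hat r=\|p_1-\bar c\|$. The error bound follows from (9), since $b=\nu$.

In case (b), let $\hat r$ move linearly during each step from the previous centre reading to the latest one. The centre distance $r+d_t(p_1)$ changes by $O(bh)$ per step, and consecutive step lengths differ by a factor of at most $2$. Thus $\dot{\hat r}=O(b)$ and $\hat r=\|p_1-c\|+O(bh)$. In particular, $\hat r-r\to0$. Put
$$\bar N=\frac{p_1-\bar c}{\|p_1-\bar c\|},\qquad\zeta=\|p_1-\bar c\|-\hat r,\qquad\hat c=p_1-\hat r\bar N=\bar c+\zeta\bar N .$$
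Then $\zeta=O(\nu_*r+bh)$, which gives the bound on $\hat c-c$ because $h\to0$. Moreover, $\bar N$ is within $O(b)$ of the true normal, so Lemma 2(a) gives
$$\dot\zeta=\bar N\cdot(\dot p_1-\dot{\bar c})-\dot{\hat r}=O(b).$$
Since $\dot{\bar N}=O(1/r)$, we get $\dot{\hat c}=O(b)$, as in case (a).

In both cases, let $Q$ be the rotation by $2\pi/n$ and replace (12) by $p_i^*=\hat c+Q^{i-1}(p_1-\hat c)$. For large $A$,
$$\|\dot p_i^*\|\le v_0+2\|\dot{\hat c}\|\le1-\gamma/2 .$$
So (13) obeys the speed limit and produces the regular polygon in finite time. The polygon rotates counterclockwise because $\dot p_1-\dot{\hat c}=v_0T_t(p_1)+O(b)$. ∎

**Remark 3.** Theorem 1 of [1] imposes no speed limit. In that setting, for any $\varepsilon_1,\varepsilon_2$ and any start outside the circle, a large enough $v$ meets our hypotheses. Theorem 3(b) then gives all its conclusions, with $K_1=CL/v$ and $K_2=K_3=0$. We need known bounds on the radius and the drift, but neither excitation nor a satellite estimate.

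## V. EXAMPLE

We report no numerical simulations. Instead we evaluate Corollary 1 for four agents, the team size used in [1]. The entries are the optimal leading coefficients of $\varepsilon L/v$.

| Sensors $S$ | $g$ | Tracking | Estimation |
|---|---|---|---|
| $\{1\}$ | 3 | $3/4$ | $1$ |
| $\{1,2\}$ | 2 | $1/2$ | $3/4$ |
| $\{1,3\}$ | 1 | $1/4$ | $1/2$ |
| $\{1,2,3\}$ | 1 | $1/4$ | $1/2$ |
| $\{1,2,3,4\}$ | 0 | $0$ | $1/4$ |

A second sensor placed opposite the first divides the tracking error by three. A third brings no gain at first order, as long as the team must stay evenly spaced. In general, the best placement of $k$ sensors has $g=\lceil n/k\rceil-1$.

## VI. CONCLUSIONS

One unsigned boundary-distance sensor suffices for a team to circumnavigate any sufficiently slow $R$-regular curve of bounded length, with no excitation hypothesis. For exact readings, $L>2\pi R$ and evenly spaced teams, we determined the optimal deterministic tracking and estimation errors to first order, for every placement of the sensors.

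The results concern slow targets. The threshold $\kappa_0$ given by the proof is small, and we have not computed it. The agents are single integrators, blind agents may cross the boundary, and collisions during the transient are not excluded. Faster targets and vehicles with bounded turn rate remain to be treated.
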